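# The number of steps of a matching based local search on random vehicle routing instances

Claude

*Autonomous unpublished manuscript*

## Abstract

The *multi-insertion neighborhood* for the Vehicle Routing Problem (VRP) with unit demands can be explored in polynomial time. We show that the local search which always moves to a best neighbor can nevertheless make exponentially many steps on random instances. For $n$ uniform random customers in a square, capacity at least 6, and at most $k$ mobile customers per step, where $16\le k\le n^{0.0004}$, the longest run has $n^{\Theta(k)}$ steps with high probability. For metric instances with noise of magnitude at most $1/(5n)$, capacity at least 8 and $16\le k\le n^{1/6}$, we show that $n^{\Omega(k)}$ steps can be needed under *every* rule for choosing the mobile customers and the improving neighbor. In both lower bounds the initial solution depends on the random data. Both also hold for the traveling salesman problem.

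**Keywords:** local search, exponential neighborhood, vehicle routing problem, matching, smoothed analysis

## 1 Introduction

The running time of a local search is the time spent on one step multiplied by the number of steps. The theory of *exponential neighborhoods* deals with the first factor: it looks for very large sets of solutions in which a best one can be found in polynomial time [AEOP02, DW00]. A central example is the assignment neighborhood for the traveling salesman problem (TSP) [SD81, Gut99]. Some cities are removed from the tour and are put back optimally, at most one per arc, by a matching computation. Angel, Bampis and Pascual [ABP08] extended it to the *Vehicle Routing Problem* (VRP) under the name of *multi-insertion neighborhood*. They proved that a best neighbor can be found in polynomial time when demands are unit, and they proposed to iterate this operation. They left open the choice of the initial solution and of the removed, or *mobile*, customers.

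This paper is about the second factor. In the worst case even 2-opt may need exponentially many steps under every pivoting rule [HHH26]. The usual explanation of the speed of local search is that randomness destroys such examples. For random points in a square, the longest sequence of improving 2-opt moves, from any initial tour, has polynomial length [Ker89, CKT99, ERV14]. Polynomial bounds also hold in the *smoothed* setting of Spielman and Teng [ST04], for 2-opt [ERV14] and for $k$-opt with fixed $k$ and independently perturbed distances [GGM24].

These proofs take a union bound over the possible moves. With $k$ mobile customers this method gives $n^{O(k)}$ steps, which is polynomial in the *size* of the neighborhood and not in the time needed to explore it. One may hope that a search which always jumps to a best neighbor does much better.

We prove that it does not. For uniform random customers in a square and $16\le k\le n^{0.0004}$, the longest sequence of best-neighbor steps has length $n^{\Theta(k)}$ with high probability. In particular there are runs with $2^{n^{\Omega(1)}}$ steps.

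We then show that a better choice of the mobile customers cannot be a general remedy. For $16\le k\le n^{1/6}$ we give metric instances which, after a random perturbation of magnitude at most $1/(5n)$, contain a sequence of $n^{\Omega(k)}$ solutions in which each is the *only* improving neighbor of the previous one, over all sets of mobile customers. The two results need capacity at least 6 and 8, respectively. As in the upper bounds cited above, the initial solution is the worst one for the instance at hand.

We know of no earlier superpolynomial lower bound for a best-neighbor search on random or perturbed routing instances. The closest result is due to Michel and Scott [MS23], who proved that the 3-FLIP neighborhood for Max-Cut admits improving sequences of length $2^{\Omega(\sqrt n)}$ after perturbation. Smoothed lower bounds are also known for policy iteration [CY23].

The idea of the proofs is that a move of $k$ customers changes the length by a sum of many random terms. By selecting the customers which take part, this sum can be prescribed with precision $n^{-\Omega(k)}$. A worst-case example with huge weights can thus be written, at a very small scale, into the noise itself. The precision of random sums is a classical fact [KKLO86, Lue98], and Pensia et al. [PRN+20] used it to find prescribed weights inside a random neural network. Our worst-case example is a reweighted form of the degree-four Max-Cut construction of [MS23].

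**Overview.** Section 2 describes a quadratic function with a long forced descent. Section 3 represents its variables by groups of customers and proves the lemma on random sums. Section 4 treats random points in the plane, and Section 5 treats arbitrary choices of mobile customers. Section 6 gives the upper bounds, and Section 7 contains final remarks.

**Notation and definitions.** An instance has a depot $0$, customers $1,\dots,n$, symmetric distances $d$ with $d(0,0)=0$, and a capacity $C$. A *solution* is a set of tours through the depot, each with at most $C$ customers, which together visit every customer once. Its total length is to be minimized. The TSP is the case of a single tour and $C\ge n$.

Let $S$ be a solution and $U$ a set of customers, called *mobile*. Deleting $U$ from $S$ and shortcutting gives the *skeleton*. A tour which loses all its customers leaves a loop at the depot, and this loop counts as an arc. A *$U$-neighbor* of $S$ is a solution obtained by inserting the customers of $U$ into distinct arcs of the skeleton. Inserting $u$ into the arc $pq$ adds the *detour*
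$$\Delta(u;p,q)=d(p,u)+d(u,q)-d(p,q).$$

A *step* replaces $S$ by a shortest $U$-neighbor, provided that it is strictly shorter than $S$. We write $L_k$ for the largest number of consecutive steps, over all initial solutions and all choices of at most $k$ mobile customers at each step.

"With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly in the other parameters. We always assume that $n$ is large enough.

**Example 1.** Take two horizontal and two vertical arcs forming the sign #, with a mobile customer at each crossing. There are exactly two ways of inserting the four customers into these arcs with zero detour. To pass from one to the other, all four must move at once. Longer versions of this configuration will be our binary variables.

## 2 A quadratic function with a long descent

Let $G$ be a graph whose vertices are called *variables*, with edge weights $w_{uv}$ and *fields* $b_v$. For a *state* $\sigma\in\{-1,+1\}^{V(G)}$, let
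$$H(\sigma)=-\sum_{uv\in E(G)}w_{uv}\sigma_u\sigma_v-\sum_v b_v\sigma_v .$$
The *stability* of $v$ is $\sigma_v(b_v+\sum_u w_{uv}\sigma_u)$. Flipping the sign of $v$ increases $H$ by twice its stability.

Put $K_i=6\cdot3^i-2$, so that $K_i=3K_{i-1}+4$. The graph $G_0$ has two variables $v_{0,1}$ and $v_{0,8}$, joined by an edge of weight 3. To obtain $G_i$ from $G_{i-1}$, write $K=K_{i-1}$ and add:

- a path $v_{i,1},\dots,v_{i,8}$ with successive weights $3K+3,\ 2K+2,\ 2K+3,\ K+2,\ K+3,\ 2,\ 3$;
- edges from $v_{i-1,1}$ to $v_{i,2},v_{i,4},v_{i,6}$, of weights $K,-K,K$;
- edges from $v_{i-1,8}$ to $v_{i,3},v_{i,5},v_{i,7}$, of weights $2,-2,2$.

The only nonzero fields of $G_i$ are $-K_i$ at $v_{i,1}$ and $2$ at $v_{i,8}$. All degrees are between 1 and 4. A variable is *even* or *odd* according to its second index. Every edge joins an even and an odd variable.

**Lemma 2.1** *In $G_i$ there is a sequence of $6\cdot3^i-4$ flips from the all $+1$ state to the all $-1$ state with the following properties.*

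1. *It starts with $v_{i,1}$ and ends with $v_{i,8}$, and these two variables are flipped only once. Consecutively flipped variables are adjacent.*
2. *In each state, the variable to be flipped next (if any) has stability $-1$, the variable just flipped (if any) has stability $1$, and all others have stability at least $2$.*

**Proof:** For $i=0$, the stabilities in the three states are $(-1,5)$, $(1,-1)$ and $(7,1)$.

For $i\ge1$, write $v_j=v_{i,j}$, $f=v_{i-1,1}$ and $z=v_{i-1,8}$. Let $B$ be the sequence for $G_{i-1}$. We use the sequence
$$v_1,\ v_2,\ B,\ v_3,\ v_4,\ B,\ v_5,\ v_6,\ B,\ v_7,\ v_8 .$$
Its length is as claimed, and property 1 is immediate.

The new variables act on $f$ and $z$ as the fields $K(\sigma_{v_2}-\sigma_{v_4}+\sigma_{v_6})$ and $2(\sigma_{v_3}-\sigma_{v_5}+\sigma_{v_7})$. During the three copies of $B$ these fields are $(-K,2)$, $(K,-2)$ and $(-K,2)$. So the induction hypothesis applies to each copy, with all signs reversed in the second. In all other states the old variables have a common value $c$, and the fields are $(cK,2c)$. Their stabilities are then those at the end of $B$, except that $z$ has stability 5.

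Now suppose that exactly $v_1,\dots,v_j$ have been flipped among the new variables. Every $v_h$ with $h\notin\{j,j+1\}$ agrees with its neighbors on the path, and the weights show that its stability is at least 3. For $j=0,\dots,7$, the stability of $v_{j+1}$ is respectively
$$-1,\quad -K-1+K\sigma_f,\quad 1+2\sigma_z,\quad -K-1-K\sigma_f,\quad 1-2\sigma_z,\quad -K-1+K\sigma_f,\quad 1+2\sigma_z,\quad -1 .$$
This equals $-1$ when $v_{j+1}$ is due to be flipped, and it equals 3 before the end of a copy of $B$. Finally, $v_j$ has stability 1 just after its flip. For $j=2,4,6$ this rises to $2K+1$ as soon as $f$ is flipped. □

Fix $G=G_\ell$, and let $\sigma^0,\dots,\sigma^T$ be the states of Lemma 2.1. A *copy* of $H$ is a polynomial with the same possible monomials and an arbitrary constant term, whose other coefficients differ from those of $\tau H$ by at most $\tau/20$, for some $\tau>0$.

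**Lemma 2.2** *Let $H'$ be a copy of $H$, and let $\sigma'$ be obtained from $\sigma^t$ by flipping an independent set of $G$. Then $H'(\sigma')<H'(\sigma^t)$ if and only if $t<T$ and $\sigma'=\sigma^{t+1}$.*

**Proof:** By independence, the change of $H'$ is $2\tau$ times a sum with one term per flipped variable. Since degrees are at most 4, each term is within $1/4$ of the stability of its variable. Only the next variable of the sequence can give a negative term, and this term lies in $[-5/4,-3/4]$. If this variable is flipped, then the previous variable of the sequence is not, because they are adjacent. Any further term is then at least $7/4$. □

## 3 Reduction of the descent to the multi-insertion neighborhood

Let $k\ge16$ and $s=\lfloor k/8\rfloor$, so that $s\ge2$ and $s\ge k/12$. Let $\ell$ be the largest integer with
$$W:=6\cdot3^\ell\le n^{s/20}.$$
Then $G$ has $O(k\log n)$ variables and edges, the coefficients of $H$ are at most $W$ in absolute value, and
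$$T=W-4\ge n^{k/300}.$$

We describe a pattern of short paths, called *segments*. Each segment has two private endpoints, its *anchors*, with one or two *slots* between them.

- Each edge of $G$ has $s$ segments called *rows*. A row consists of an anchor, a slot of the even end of the edge, a slot of its odd end, and an anchor.
- Each variable $v$ thus appears in $r_v=s\deg(v)$ rows, which it numbers cyclically. It also has $r_v$ segments called *columns*. A column consists of an anchor, a slot of $v$, and an anchor.

The variable $v$ has $2r_v\le k$ *movers* $u_j^+,u_j^-$, with $j$ taken modulo $r_v$. In the state $\sigma$, its slots are occupied as follows.

| | $\sigma_v=+1$ | $\sigma_v=-1$ |
|---|---|---|
| slot in row $j$ | $u_j^+$ | $u_j^-$ |
| slot in column $j$ | $u_j^-$ | $u_{j+1}^+$ |

A mover *fits* the two slots which it occupies in this table.

**Lemma 3.1** *If the movers of $v$ are put into distinct slots which they fit, then they are placed as for $\sigma_v=+1$ or as for $\sigma_v=-1$.*

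**Proof:** The graph joining each mover of $v$ to the slots which it fits is a single even cycle. It has exactly two perfect matchings. □

Anchors and movers are called *roles*. Their number is $R=O(k^2\log n)$. We will give the roles to distinct customers and complete the segments to a solution $S(\sigma)$, whose other arcs do not depend on $\sigma$. The length of $S(\sigma)$ is then a quadratic polynomial in $\sigma$. Its nonconstant terms have two sources.

- Consider a row of the edge $vw$, whose slots hold $x^\pm$ when $\sigma_v=\pm1$ and $y^\pm$ when $\sigma_w=\pm1$. We always take $v$ to be the even end. Its middle arc adds
$$\tfrac14\big(d(x^+,y^+)-d(x^-,y^+)-d(x^+,y^-)+d(x^-,y^-)\big)\tag{1}$$
to the coefficient of $\sigma_v\sigma_w$. It also adds a quarter of a signed sum of the same four distances to the coefficient of $\sigma_v$, and likewise for $\sigma_w$.
- Consider an anchor $a$ next to a slot which holds $o^\pm$ when $\sigma_v=\pm1$. The arc between them adds
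$$\tfrac12\big(d(a,o^+)-d(a,o^-)\big)\tag{2}$$
to the coefficient of $\sigma_v$.

We want this polynomial to be a copy of $H$. The choice of the odd movers will set the quadratic coefficients. The choice of the anchors will then set the linear ones, without changing the former. Both choices use the next lemma.

**Lemma 3.2** *Let $r\ge2$, and let $X_{i,p}$ ($1\le i\le r$, $1\le p\le P$) be independent real random variables. Suppose that, for some $t_1,\dots,t_r$, some $\rho>0$ and some $\gamma>0$,*
$$\Pr[X_{i,p}\in A]\ge\gamma\,\frac{|A|}{2\rho}\qquad\text{for every Borel set }A\subseteq[t_i-\rho,t_i+\rho].$$
*If $Q=\gamma P\ge r$, then with probability at least $1-5r^2/Q$ there are $p_1,\dots,p_r$ with*
$$\Big|\sum_iX_{i,p_i}-\sum_it_i\Big|\le\rho\,Q^{1-r}.$$

**Proof:** We may take $t_i=0$ and $\rho=1$. We can generate the variables so that each is independently *marked* with probability $\gamma$, and is uniform on $[-1,1]$ when marked. Put $\varepsilon=Q^{1-r}\le1/2$. A tuple $(p_1,\dots,p_r)$ is *good* if its variables are marked and their sum lies in $[-\varepsilon,\varepsilon]$. Let $Z$ count the good tuples.

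A sum of $r-1$ uniform variables has a symmetric unimodal density supported in $[-r,r]$. It therefore lies in $[-1/2,1/2]$ with probability at least $1/(2r)$. In that case the last variable brings the sum into $[-\varepsilon,\varepsilon]$ with probability $\varepsilon$. Hence
$$\mathbb EZ\ge Q^r\varepsilon/(2r)=Q/(2r).$$

Tuples which agree in no coordinate are independent. Given that a tuple is good, another one which agrees with it in exactly $j$ coordinates, $0<j<r$, is good with probability at most $\gamma^{r-j}\varepsilon$. These conditional probabilities sum to at most
$$\varepsilon\sum_{j=1}^{r-1}\binom rjQ^{r-j}\le\varepsilon Q^r\big((1+1/Q)^r-1\big)\le2r .$$
Thus $\operatorname{Var}Z\le(1+2r)\,\mathbb EZ$. Chebyshev's inequality gives $\Pr[Z=0]\le2r(1+2r)/Q\le5r^2/Q$. □

## 4 Case where the customers are random points in the plane

In this section the customers are independent uniform points of $[0,1]^2$, the depot is a fixed point of this square, and $d$ is the Euclidean distance. By symmetry we assume that the abscissa of the depot is at least $1/2$. Let $16\le k\le n^{0.0004}$.

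**Lemma 4.1** *Let $p,u,q$ be points of the square, and let $\Delta=\Delta(u;p,q)$.*

1. *The distance from $u$ to the line segment $pq$ is at most $\sqrt{2\Delta}$.*
2. *If $p\ne u$, the distance from $q$ to the line through $p$ and $u$ is at most $\sqrt{8\Delta/d(p,u)}$.*

**Proof:** Put $a=d(p,u)$, $b=d(u,q)$ and $c=d(p,q)$, so that $a+b+c\le5$. The point $u$ lies on an ellipse with foci $p,q$ and semi-minor axis $\sqrt{\Delta(a+b+c)}/2$. Every point of an ellipse is within the semi-minor axis of the segment joining the foci. This proves the first claim.

By Heron's formula, the area $F$ of the triangle satisfies
$$16F^2=(a+b+c)\,\Delta\,(c+a-b)(c+b-a)\le5\cdot\Delta\cdot2a\cdot3 .$$
The distance in the second claim is $2F/a$. □

We now draw the pattern. Put $\lambda=n^{-0.001}$, so that $R\lambda=o(1)$. The rows go on the horizontal lines of ordinates $2\lambda,3\lambda,\dots$. The columns go on the vertical lines of abscissae $2\lambda,3\lambda,\dots$, with those of the even variables first.

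The *ideal point* of a mover is the crossing of its row and its column. The ideal points of the anchors of a row have abscissae $\lambda$ and $(R+2)\lambda$. Those of the anchors of a column have ordinates $\lambda$ and $(R+2)\lambda$. All ideal points are distinct. In every state, each segment visits its ideal points in their order along a line.

The *cell* of a role is an axis-parallel square centered at its ideal point. Its half-side is

- $\delta_1=n^{-0.47}$ for the movers of even variables and the anchors of rows;
- $\delta_2=n^{-0.46}$ for the movers of odd variables;
- $\delta_3=n^{-0.45}$ for the anchors of columns.

The cells are disjoint and lie in $[0,1/10]^2$. Put $\theta_j=\lambda\delta_j^2/256$.

**Lemma 4.2** *Let $j\in\{2,3\}$. Let $u',u,p$ lie in three cells whose centers appear in this order on a row or a column. Suppose that $u'$ and $u$ are fixed points in cells of half-side at most $\delta_{j-1}$, and that $p$ is uniform in a cell of half-side $\delta_j$. Then, for every Borel set $A\subseteq[0,\theta_j]$,*
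$$\Pr[\Delta(u;u',p)\in A]\ge\frac{\lambda^2}{4096}\cdot\frac{|A|}{\theta_j}.$$

**Proof:** Take the line of the centers as the horizontal axis. Fix the abscissa of $p$, and regard the detour as a function $\psi(h)$ of the ordinate $h\in[-\delta_j,\delta_j]$ of $p$.

The line through $u'$ and $u$ has slope at most $4\delta_{j-1}/\lambda=o(\delta_j)$ in absolute value. So $\psi$ vanishes at some $h$ with $|h|\le\delta_j/2$. For $h=\delta_j$, the point $p$ is at distance at least $\delta_j/4$ from this line. As $d(u',u)\ge\lambda/2$, Lemma 4.1(2) gives $\psi(\delta_j)\ge\theta_j$. Hence $\psi$ takes every value in $[0,\theta_j]$.

Both $d(p,u)$ and $d(p,u')$ have derivative at most $2\delta_j/(\lambda/2)$ in absolute value, so $|\psi'|\le8\delta_j/\lambda$. Therefore $\psi^{-1}(A)$ has length at least $|A|\lambda/(8\delta_j)$. Dividing by $2\delta_j$ gives the claim. □

**Theorem 4.3** *Let $C\ge6$ and $16\le k\le n^{0.0004}$. For $n$ uniform random customers in the unit square, $L_k\ge n^{k/300}$ w.h.p. The same sequence of solutions is also obtained by using alternately two fixed sets of $O(k^2\log n)$ mobile customers. If $C\ge n$, the solutions can be taken to be single tours.*

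**Proof:** *Choice of the customers.* By Chernoff's bound, w.h.p. every cell contains at least $P=\lceil n^{0.06}\rceil$ customers. Condition on which customers fall in which cells. The first $P$ customers of a cell are the *candidates* for its role. They are independent and uniform in their cells.

Give each role with half-side $\delta_1$ to its first candidate. Put $\tau=\theta_2/(8W)$ and $\gamma=\lambda^2/8192$. Then $Q=\gamma P\ge n^{0.05}$.

Consider a row. Let $u'$ and $u$ be the left and the right one of $x^+,x^-$. Since $d(u,y)-d(u',y)=\Delta(u;u',y)-d(u',u)$, expression (1) equals
$$\pm\tfrac14\big(\Delta(u;u',y^+)-\Delta(u;u',y^-)\big).$$
So the coefficient of $\sigma_v\sigma_w$ is a sum of $2s$ terms $\pm\Delta/4$, with $s$ terms of each sign. Each term depends on the candidate chosen for its own odd mover.

Let $t$ be the corresponding coefficient of $\tau H$, so that $|t|\le\theta_2/8$. By Lemma 4.2, we can apply Lemma 3.2 with $t_i=\pm\theta_2/8+t/(2s)$ and $\rho=\theta_2/16$. This chooses the odd movers so that the coefficient is within $\theta_2Q^{1-2s}$ of $t$. We do this for every edge of $G$.

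Next consider a variable $v$. Each arc of a row is longer than its horizontal projection by at most $4\delta_2^2/\lambda$. The length of a row therefore varies with $\sigma$ by at most $12\delta_2^2/\lambda$. So the rows contribute at most $48s\delta_2^2/\lambda=o(\theta_3)$, in absolute value, to the coefficient of $\sigma_v$. To reach the coefficient of $\tau H$, the columns of $v$ must contribute some number $t$ with $|t|=o(\theta_3)$.

Let $a,u,u',b$ be the anchors and the movers of a column, in their order along its line. By (2), this column contributes
$$\pm\tfrac12\big(\Delta(u;u',a)-\Delta(u';u,b)\big).$$
The candidates for the anchors of the columns are independent of all earlier choices. We apply Lemmas 4.2 and 3.2 to these $2r_v$ terms, with $t_i=\pm\theta_3/4+t/(2r_v)$ and $\rho=\theta_3/8$. The error is at most $\theta_3Q^{1-2s}$.

The total probability of failure is $O(k^3\log n/Q)=o(1)$. Since $s\ge2$, every error is at most
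$$\theta_2\,n^{0.02-0.05(2s-1)}\le\theta_2\,n^{-0.065s}\le\tau/20 .$$
Thus the total length of the segments is a copy of $H$. From now on we identify each role with its chosen customer.

*Completion of the solution.* We must visit the other customers without offering a cheap arc to any mover. Call a vertex *safe* if its abscissa is at least $1/5$. The depot is safe. The following three properties hold w.h.p.

- At least $3n/4$ customers are safe.
- No customer lying in a cell is within $n^{-0.6}$ of another customer. Indeed, the expected number of such pairs is $O(n^2R\,\delta_3^2\,n^{-1.2})=o(1)$.
- Every line has $O(n^{0.9})$ customers within distance $3n^{-0.1}$. To see this, cut the square into $\lceil n^{0.1}\rceil^2$ equal squares. By Chernoff's bound each contains at most $2n^{0.8}$ customers, and the strip meets $O(n^{0.1})$ of them.

Put $\eta=n^{-0.8}$. Regard each segment, and each unsafe customer without a role, as a path with two ends. There are at most $n/2$ ends. We attach to each end $p$ its own safe customer $q$ such that
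$$\Delta(u;p,q)\ge\eta\qquad\text{for every mover }u .$$
This can be done greedily. Indeed $d(p,u)\ge n^{-0.6}$, so by Lemma 4.1(2) a customer $q$ which violates the inequality is within $3n^{-0.1}$ of the line through $p$ and $u$. For each $p$, this excludes only $O(Rn^{0.9})=o(n)$ customers.

Each remaining safe customer forms a path by itself. We now have paths with safe ends and at most six customers each. We make a tour of each path, or, if $C\ge n$, we may chain them into one tour. This defines $S(\sigma)$.

*The steps.* Let $I$ be an independent set of $G$, and let $U$ consist of the movers of its variables. In the skeleton of $S(\sigma)$, each slot of these variables becomes one arc. A mover has detour at most $8\delta_3^2/\lambda$ in a slot which it fits. So $S(\sigma)$ is a $U$-neighbor of itself, with total detour at most $8R\delta_3^2/\lambda<\eta$.

Every other insertion of a mover costs at least $\eta$. For the attached arcs this holds by construction. The other skeleton arcs within segments are at distance at least $\lambda/2$ from the mover, and the arcs between safe vertices are at distance at least $1/10$. For these we use Lemma 4.1(1).

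Detours are nonnegative, so a best $U$-neighbor puts every mover of $U$ in a slot which it fits. By Lemma 3.1 it is a solution $S(\sigma')$, where $\sigma'$ differs from $\sigma$ only on $I$. Conversely, every such $S(\sigma')$ is a $U$-neighbor, since the number of customers of each tour is unchanged.

Take $\sigma=\sigma^t$ with $t<T$, and let $I$ contain the variable to be flipped next. By Lemma 2.2, the step leads to $S(\sigma^{t+1})$. If $I$ consists of this variable alone, then $|U|\le k$, which gives $L_k\ge T$. We may also take for $I$ all odd variables and all even variables alternately, since consecutively flipped variables are adjacent. □

## 5 Case where the mobile customers are arbitrary

The run of Theorem 4.3 could be shortened by choosing other mobile customers. We now construct perturbed instances on which this is impossible. The difficulty is that the candidates which are not chosen must be unable to replace the chosen ones.

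Let $16\le k\le n^{1/6}$ and $P=\lfloor n^{0.6}\rfloor$. Each role receives $P$ customers as *candidates*. All other customers are *helpers*. We define a graph of *light* edges, together with some paths called *pieces*.

1. All candidates of two roles are joined whenever these roles are consecutive in a segment for some state.
2. Each segment is extended at both ends by a path of two new helpers. The helper next to an anchor is a *connector*, and it is joined to all candidates of this anchor. A column gets one more helper, at the end if its variable is even and at the beginning if it is odd. The resulting *main piece* has eight positions. Slots of even variables are in position 4, and slots of odd variables are in position 5.
3. Each candidate $c$ has a *parking piece*, which is a path $g,\alpha,c,\beta,h$ with four new helpers. Each role has two further helpers $z,z'$, its *substitutes*. They are joined to each other. Moreover $z$ is joined to all helpers $\alpha$ of this role, and $z'$ to all its helpers $\beta$.
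4. So far $O(PR)=o(n)$ customers are used. The others are divided into *filling pieces*, which are paths of four to seven helpers.
5. Both ends of each piece are joined to the depot. If $C\ge n$, we may instead join the pieces end to end into a single tour through the depot, with the main pieces first.

Given one chosen candidate per role, $S(\sigma)$ consists of all the pieces. The chosen candidates play their roles in the main pieces. In its own parking piece, a chosen candidate is replaced by $z,z'$. All arcs of $S(\sigma)$ are light, and every piece has between four and eight customers.

Light edges get *base length* 2. All other edges are *heavy* and get base length 3. The distance is the base length plus a noise uniform in $[-\nu,\nu]$, independently for each edge, where $0<\nu\le1/(5n)$. The triangle inequality always holds.

A helper is *plain* if it is neither a connector nor a substitute.

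**Lemma 5.1** *The light graph has no triangle, and no cycle of length 4 through a plain helper.*

**Proof:** Among the roles, an anchor is joined only to movers of one variable, and two joined movers belong to variables of different parity. So the candidates form no triangle. By construction, the neighbors of any helper are pairwise nonadjacent, and the depot is joined only to helpers. This excludes all other triangles.

For the second claim, we check that two neighbors of a plain helper have no other common neighbor. A helper $\alpha$ has neighbors $g,c,z$. Their other neighbors are, respectively: the depot or an end of another piece; $\beta$ and some candidates; $z'$ and other helpers $\alpha$. These sets are disjoint. The case of $\beta$ is symmetric.

An end of a piece has an outer and an inner neighbor. The other neighbors of the outer one are ends of pieces, or a helper of another piece which is not a substitute. The other neighbors of the inner one are candidates, a substitute, or a helper of the same piece which is not an end. These sets are disjoint too.

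Any other plain helper is linked to an end of its piece by a path of vertices of degree two. A cycle through it also passes through this end. □

**Theorem 5.2** *Let $C\ge8$, $16\le k\le n^{1/6}$ and $0<\nu\le1/(5n)$. W.h.p. the instance above has solutions $S_0,\dots,S_T$ of decreasing length, with $T\ge n^{k/300}$, such that:*

1. *For every set $U$, of any size, no $U$-neighbor of $S_t$ other than $S_{t+1}$ is shorter than $S_t$. No $U$-neighbor of $S_T$ is shorter than $S_T$.*
2. *For $t<T$, the solution $S_{t+1}$ is a $U$-neighbor of $S_t$ for some $U$ with $|U|\le k$. This also holds when $U$ is the set of all customers in odd positions of their tours (for even $t$), or in even positions (for odd $t$).*

*If $C\ge n$, the solutions can be taken to be single tours.*

**Proof:** *Choice of the customers.* The base length of $S(\sigma)$ does not depend on $\sigma$. We measure the noise in units of $\nu$, and we put $\tau=1/(4W)$. Give the movers of even variables to their first candidates.

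In each row, choose the candidates for $y^+$ and $y^-$ with a common index $p$. Expression (1) is then an average of four independent uniform variables on $[-1,1]$. Its density is bounded below by a positive constant on $[-1/2,1/2]$. These expressions are independent over all rows and indices. For an edge of $G$ whose coefficient in $\tau H$ is $t$, apply Lemma 3.2 to its $s$ rows, with $t_i=t/s$, $\rho=1/4$ and a constant $\gamma$.

Next consider a variable $v$. The middle arcs of its rows contribute at most $r_v$, in absolute value, to the coefficient of $\sigma_v$. So the terms (2) must sum to some $t$ with $|t|\le r_v+1/4$.

For each $j$, choose with a common index the candidates for three anchors: the one on the side of $v$ in its row $j$, and the two of its column $j$. Their three terms (2) add up to half of a sum of six independent uniform variables, none of which has been examined so far. This has density bounded below by a positive constant on $[-2,2]$. Apply Lemma 3.2 with $r=r_v$, $t_i=t/r_v$ and $\rho=1/4$.

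The total probability of failure is $O(k^3\log n/P)=o(1)$. As $\gamma P\ge n^{1/2}$, every error is at most $n^{-(s-1)/2}\le n^{-s/4}\le\tau/20$. So the length of $S(\sigma)$ is a copy of $H$. Put $S_t=S(\sigma^t)$.

*Improving neighbors only permute customers.* Let $S'$ be a $U$-neighbor of $S_t$ which is shorter than $S_t$. For each arc of the skeleton, compare the number of customers removed from it with the number inserted, which is 0 or 1.

Let $h$ count the arcs with no removal and one insertion. Each of them gives a heavy arc of $S'$, since there is no light triangle. All other arcs have at least as many removals as insertions, and their total excess is $h$.

Let $e$ count the tours which become empty. Every tour has at least four customers, so $h\ge4e$. The solution $S'$ has $e$ fewer arcs than $S_t$. If it has $h'\ge h$ heavy arcs, its base length thus exceeds that of $S_t$ by $h'-2e\ge h'/2$.

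If $h'>0$, this integer is at least 1. The noise accounts for at most $4n\nu<1$, because a solution has at most $2n$ arcs. Hence $h'=h=0$. So $S'$ has only light arcs, and it arises from $S_t$ by permuting the customers on pairwise nonconsecutive positions.

*Only movers move.* Suppose that a position between $p$ and $q$ changes its occupant from $u$ to $u'$. Then $p,u,q,u'$ is a light cycle of length 4. By Lemma 5.1, none of $p,u,q$ is a plain helper.

In $S_t$, each helper and each unchosen candidate is plain or is next to a plain helper. So they all keep their positions, and the chosen candidates are permuted among themselves.

The only chosen candidate joined to a connector is its anchor, so the anchors keep their positions as well. Every slot is next to an anchor, and the only movers joined to this anchor are the two which fit the slot. By Lemma 3.1, $S'=S(\sigma')$ for some state $\sigma'$.

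Flipping a variable changes the occupant of each of its slots, and the two slots of a row are consecutive. So the flipped variables form an independent set. Lemma 2.2 gives $t<T$ and $S'=S_{t+1}$. This proves property 1.

Conversely, $S_{t+1}$ is a $U$-neighbor of $S_t$ whenever $U$ contains the movers of the next variable and contains no two consecutive customers. We may take these movers alone, and there are at most $k$ of them. They lie in odd positions if the variable is odd, and in even positions otherwise. The flipped variables alternate in parity, starting with an odd one. This proves property 2. □

Taking $k=\lfloor n^{1/6}\rfloor$, we obtain the following result.

**Corollary 5.3** *For the TSP, and for the VRP with unit demands and $C\ge8$, there are metric instances with the following property. After independent uniform perturbations of magnitude $1/(5n)$, there is w.h.p. an initial solution from which every multi-insertion local search needs $2^{\Omega(n^{1/6}\log n)}$ improving moves to reach a solution that is optimal for all sets of mobile customers. The search which makes the odd and the even positions mobile in turn performs all these moves before it stops.*

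## 6 An upper bound on the number of steps

We finally show that the exponent $\Theta(k)$ is the right one. The second part of the theorem is the standard argument of [ERV14, GGM24].

**Theorem 6.1** *For uniform random customers in the unit square, $L_k\le n^{O(k)}$ w.h.p. For independent distances in $[0,4]$ with densities at most $\phi$, we have $L_k\le\phi\,n^{O(k)}$ w.h.p.*

**Proof:** A step removes at most $3k$ edges and adds at most $3k$ edges. Its gain is therefore one of at most $(n+1)^{12k}$ nonzero integer combinations of distances. Solutions have length $O(n)$, so it suffices to bound all these combinations away from zero.

For independent distances, a given combination lies in $[-\varepsilon,\varepsilon]$ with probability at most $2\phi\varepsilon$. The choice $\varepsilon=\phi^{-1}(n+1)^{-12k-1}$ proves the second claim.

In the plane, take a customer $p$ which appears in the combination, and fix all other points. As $p$ has degree two in every solution, the combination has the form
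$$F(p)=\sum_{i=1}^jc_i\,d(p,a_i)-t,$$
where the $c_i$ are nonzero integers, $1\le\sum_i|c_i|\le4$, and the $a_i$ are distinct vertices. For $\varepsilon\le1$ we may assume that $|t|\le7$.

Let $\Pi(p)$ be the product of the $2^j$ expressions $\sum_i\pm c_i\,d(p,a_i)-t$. It is even in each distance. So it is a polynomial in $p$ of degree at most 16, whose coefficients are polynomials in the $a_i$ and $t$. On the square, $|\Pi|=O(|F|)$.

If the points $a_i$ are distinct, then $\Pi$ is not the zero polynomial. Otherwise one factor would vanish identically, since the factors are analytic on the connected set $\mathbb R^2\setminus\{a_1,\dots,a_j\}$. This is impossible, because no factor is differentiable at $a_1$.

We use two known inequalities.

- If $f,g$ are polynomials, and $g$ vanishes wherever $f$ does in a compact semialgebraic set, then $|g|^N\le c|f|$ on this set for some constants $N,c$. This is Łojasiewicz's inequality [BCR98].
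- For a nonzero polynomial $\Pi$ of degree at most 16, the part of the unit square where $|\Pi|\le x$ has area $O((x/\|\Pi\|)^{1/16})$ [CW01]. All norms being equivalent here, we take for $\|\Pi\|$ the Euclidean norm of the coefficients.

Apply the first to $f=\|\Pi\|^2$ and $g=\prod_{i<i'}d(a_i,a_{i'})^2$, as polynomials in the $a_i$ and $t$. There are only finitely many choices of the $c_i$. If the $a_i$ are at least $n^{-2}$ apart, we get $\|\Pi\|\ge n^{-O(1)}$. The second inequality then gives
$$\Pr_p[\,|F(p)|\le\varepsilon\,]\le n^{O(1)}\varepsilon^{1/16}.$$
W.h.p. all vertices are at least $n^{-2}$ apart. A union bound with $\varepsilon=n^{-Ak}$, for a large enough constant $A$, proves the first claim. □

**Corollary 6.2** *W.h.p. $L_k=n^{\Theta(k)}$ under the assumptions of Theorem 4.3, and under those of Theorem 5.2 with $\nu=1/(5n)$.*

## 7 Conclusion

A matching computation explores about $n^k$ neighbors in time polynomial in $n$. We have shown, for $k$ up to a fixed power of $n$, that this saving does not extend to the whole search: its longest run has $n^{\Theta(k)}$ steps, even for uniform random points in the plane. On suitable perturbed metric instances, no rule for choosing the mobile customers or the neighbor avoids such a run.

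The gains along our runs are extremely small. The results therefore do not affect searches which stop at an approximate local optimum [OPS04]. They show that, for this neighborhood, random noise cannot replace such a stopping rule.

Our initial solutions are chosen after the random data are known. We do not know whether a superpolynomial bound holds for an initial solution which is independent of the noise. We also do not know whether Theorem 5.2 has an analogue for perturbed points in the plane.
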